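# THE MANY-VISITS TRAVELING SALESMAN PROBLEM BY ORDER OF FIRST VISITS

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosmadakis and Papadimitriou showed that a shortest closed walk making prescribed numbers of visits to $n$ cities, $K$ visits in all, can be found in time $n^{O(n)}+O(n^3\log K)$. Here arithmetic has unit cost, and the output is the number of times each arc is used. We give a short proof, with the bound $O(n^2\,n!+n^3\log K)$. It rests on one observation: once the order of first visits is guessed, the whole problem, connectivity included, is a transportation problem. The proof quotes only Euler's theorem and the Edmonds–Karp transportation algorithm. For the weaker bound $O(64^n\,n!\log K)$, Euler's theorem alone suffices. We also give a short proof of the same authors' characterization of the degree sequences of minimal Eulerian digraphs.

**Keywords:** Traveling salesman problem, high multiplicity, transportation problem, minimal Eulerian digraph, degree sequence.

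## 1. Introduction

An instance of the *many-visits TSP* consists of $n\ge2$ cities, finite distances $d_{ij}$, and positive integers $k_1,\dots,k_n$ with sum $K$. The distances may be asymmetric, and $d_{ii}$ may be nonzero. A *tour* is a closed walk that visits each city $i$ exactly $k_i$ times, and a shortest tour is wanted. In scheduling, the cities are types of jobs and the distances are changeover times, so $n$ is often small while $K$ is large. A tour is therefore reported by the number $x_{ij}$ of its steps from $i$ to $j$, for each $i$ and $j$. As in the earlier work, we count arithmetic operations and comparisons at unit cost.

Dynamic programming solves the problem in time $O(n^2\prod(k_i+1))$ [Ps]. The main result of Cosmadakis and Papadimitriou [CP] is an algorithm with running time $O(e(n)\log K)$, which they refine to $O(e(n)+n^3\log K)$, where $e(n)=n^{\Theta(n)}$. We prove the refined form, with a function $e(n)$ no larger than theirs (see Subsection 3.4).

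**Theorem 1:** The arc counts of a shortest tour can be computed with $O(n^2\,n!+n^3\log K)$ operations, storing $O(n^2)$ numbers.

The earlier proofs split a tour into a connected skeleton, found by exhaustive search, and a remainder, found by solving a transportation problem. In [CP] the skeleton is a minimal Eulerian digraph. This calls for a structure theorem, a dynamic program and several counting arguments.

The simplest earlier proof known to us is that of Berger, Kozma, Mnich and Vincze [BKMV, §2.2], whose skeleton is a directed spanning tree. They list the $n^{n-2}$ trees, discard those whose degrees are too large, and complete each of the others. The supplies of the transportation problem change with the tree. To keep $\log K$ from multiplying the number of trees, they either share the coarse phases of a scaling algorithm among the problems, as [CP] does, or invoke a strongly polynomial flow algorithm.

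We dispense with the separate skeleton. All that connectivity requires is that each city but the first be entered from an earlier one, and a transportation problem can enforce this by itself. The algorithm is:

1. For each order of the cities that begins with city 1, do step 2.
2. Match departures to arrivals as cheaply as possible, with one designated arrival at each city $j\ne1$ coming from a city that precedes $j$.
3. Output the best matching found.

There are no graphs to generate, count or test. Moreover, all the problems in step 2 have the *same* supplies and demands, so one solution, with fewer than $n$ units deleted, is a starting point for all of them.

Two antecedents should be named. Certifying connectivity by numbering the vertices is an old device in integer programming and automata theory [MTZ, SSMH]. Closest to our reduction is the polynomial-space algorithm of Kowalik, Li, Nadara, Smulewicz and Wahlström [KLNSW, §6]. It computes the inner part of a spanning tree separately, and lets a flow attach guessed layers of leaves. Our reduction can be viewed as the extreme case in which every layer is a single city and no tree is left to compute.

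Theorem 1 is proved in Subsections 2.1, 3.1 and 3.2, which do not depend on the rest. Subsection 2.2 reproves the structure theorem of [CP]. Subsection 3.3 obtains the bound $O(e(n)\log K)$ without any flow algorithm.

## 2. Tours and Eulerian Digraphs

Digraphs may have loops and parallel arcs. A digraph is *balanced* if indegree equals outdegree at each vertex; we call this number the *degree* of the vertex. A digraph is *Eulerian* if it is balanced and connected. By Euler's theorem, an Eulerian digraph has a closed walk that uses each arc exactly once.

### 2.1 A Reduction

A *transportation problem* has rows with nonnegative integer supplies, columns with nonnegative integer demands of the same total, and a cost per unit in each cell. A *solution* is a nonnegative integer matrix with the given row and column sums.

Every tour has $K$ steps, so we may add a constant to all distances and assume $d_{ij}\ge0$. Let $M=1+K\max d_{ij}$, which exceeds the length of every tour. For each order $\pi$ of the cities that begins with 1, define the transportation problem $P_\pi$ as follows.

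- Each city $i$ has a row with supply $k_i$.
- City 1 has a column with demand $k_1$. Each city $j\neq1$ has a column $j$ with demand $k_j-1$ and a column $j^*$ with demand 1.
- Cell $(i,j)$ costs $d_{ij}$. Cell $(i,j^*)$ costs $d_{ij}$ if $i$ strictly precedes $j$ in $\pi$, and $M$ otherwise.

| | $1$ | $2$ | $3$ | $2^*$ | $3^*$ | supply |
|---|---|---|---|---|---|---|
| $1$ | $d_{11}$ | $d_{12}$ | $d_{13}$ | $d_{12}$ | $d_{13}$ | $k_1$ |
| $2$ | $d_{21}$ | $d_{22}$ | $d_{23}$ | $M$ | $d_{23}$ | $k_2$ |
| $3$ | $d_{31}$ | $d_{32}$ | $d_{33}$ | $M$ | $M$ | $k_3$ |
| demand | $k_1$ | $k_2-1$ | $k_3-1$ | $1$ | $1$ | |

*Table 1: The problem $P_\pi$ for $\pi=(1,2,3)$.*

**Lemma 1:** Let $z$ be cheapest among all solutions of all the problems $P_\pi$. Then $x_{i1}=z_{i1}$ and $x_{ij}=z_{ij}+z_{ij^*}$, for $j\ne1$, are the arc counts of a shortest tour.

**Proof:** Follow a shortest tour from city 1, and let $\pi$ be the order in which the cities first appear. For each step from $i$ to $j$, put one unit in cell $(i,j^*)$ if $j$ has not appeared before, and in cell $(i,j)$ otherwise. This is a solution of $P_\pi$ whose cost is the optimal tour length $L$. Hence $z$ costs at most $L<M$, and so uses no cell of cost $M$.

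Now form the digraph with $x_{ij}$ arcs from $i$ to $j$. Its total length is the cost of $z$, and each city $i$ has indegree and outdegree $k_i$. For each $j\ne1$, the unit in column $j^*$ gives an arc into $j$ from an earlier city, in the order to which $z$ belongs. By induction along that order, every city is reachable from city 1. By Euler's theorem the arcs form a tour, and its length is at most $L$. ∎

### 2.2 Degree Sequences of Minimal Eulerian Digraphs

An Eulerian digraph is *minimal* if no proper subset of its arcs forms an Eulerian digraph on the same vertex set. The following is Theorem 2 of [CP]. Our algorithm does not need it, but it too becomes easy when one follows the walk.

**Theorem 2:** For $n\ge2$, positive integers $\delta_1,\dots,\delta_n$ are the degrees of a minimal Eulerian digraph if and only if at least $\max\delta_i$ of them equal 1.

Lemma 2 gives necessity, which [CP] proves by induction over a cycle decomposition, with a two-part invariant and three cases. Lemma 3 gives sufficiency, by essentially their construction.

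**Lemma 2:** If a minimal Eulerian digraph has a vertex $v$ of degree $k$, then it has at least $k$ vertices of degree 1.

**Proof:** We may assume $k\ge2$. Cut an Euler walk at its visits to $v$, obtaining $k$ pieces from $v$ to $v$. In any one piece, take a shortest stretch $u,w_1,\dots,w_r,u$ between two occurrences of the same vertex. Then $u,w_1,\dots,w_r$ are distinct. Replace this stretch of the Euler walk by $u$ alone. The result is a closed walk on a proper subset of the arcs, so by minimality it misses a vertex. That vertex is some $w_i$, and it occurs only once in the whole Euler walk. Thus each of the $k$ pieces contains its own vertex of degree 1. ∎

Cutting a walk at the visits to one vertex is not a new idea. We recall it from proofs that a strongly connected digraph has a spanning closed walk of length at most $(n+1)^2/4$; for that bound see [CT].

**Lemma 3:** Let $n\ge2$. If at least $k=\max\delta_i$ of the positive integers $\delta_1,\dots,\delta_n$ equal 1, then these integers are the degrees of a minimal Eulerian digraph.

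**Proof:** Divide the vertices with $\delta_i=1$ into $k$ nonempty lists $B_1,\dots,B_k$. Let $A_t$ list, in increasing order, the vertices $i$ with $\delta_i\ge\max(t,2)$. The closed walk $A_1B_1A_2B_2\cdots A_kB_k$ defines an Eulerian digraph with the required degrees.

An arc between two vertices of degree above 1 goes from the smaller to the larger, so every cycle contains a vertex of degree 1. A nonempty set of arcs whose removal preserves balance is itself balanced, and so contains a cycle. Removing it therefore isolates a vertex. ∎

## 3. Analysis of the Running Time

### 3.1 Preliminaries

Consider a transportation problem with $O(n)$ rows and columns, finite costs $c_{rs}\ge0$, and total supply $K\ge2$. A *partial solution* is a nonnegative integer matrix $z$ whose row and column sums are at most the supplies and demands. We call it *priced* if it comes with numbers $u_r,v_s$ such that

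$$u_r+v_s\le c_{rs}\quad\text{for all } r,s,\qquad\text{with equality whenever } z_{rs}>0. \tag{1}$$

These are the pseudo-extreme flows of Edmonds and Karp. We quote three standard facts from [EK], on which [CP, §3.3] also relies.

- **(a)** A priced solution is optimal.
- **(b)** From a priced partial solution with fewer than $K$ units, one can compute a priced partial solution with one more unit in $O(n^2)$ operations.
- **(c)** A priced solution can be computed in $O(n^3\log K)$ operations.

Fact (a) is weak duality, (b) is one shortest-path augmentation, and (c) is the scaling method. Both computations store $O(n^2)$ numbers.

### 3.2 Solving the Transportation Problems

**Proof of Theorem 1:** Let $P$ have the same supplies and demands as the problems $P_\pi$, with every cell $(i,j)$ and $(i,j^*)$ costing $d_{ij}$. Compute a priced solution of $P$ once, by (c).

Each $P_\pi$ arises from $P$ by raising the costs of some cells in starred columns. From a copy of the solution of $P$, delete the units in those cells. At most $n-1$ units are lost, since each starred column holds only one. What remains satisfies (1) for $P_\pi$, with the same $u$ and $v$. By (b) and (a), it can be completed to an optimal solution of $P_\pi$ in $O(n^3)$ operations.

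Do this for the $(n-1)!$ orders in turn, keeping the cheapest solution, and apply Lemma 1. The total is $O(n^3\log K+(n-1)!\,n^3)$ operations, and only $O(n^2)$ numbers are held at any time. ∎

### 3.3 Doing Without Flow Algorithms

For a bound of the form $O(e(n)\log K)$, one recurrence can replace both of the preceding subsections. It combines the classical even splitting of a bipartite multigraph (see [Ga]) with the halving scheme that Jansen and Rohwedder use for integer programs [JR].

**Proposition 1:** A transportation problem with $N$ rows and columns in all, and total supply $K\ge2$, can be solved in $O(N4^N\log K)$ operations by recurrence (2) below.

**Proof:** Fix the costs. We consider only vectors $w$ of supplies and demands whose two totals agree, and write $T(w)$ for the optimal cost. If the total is 1, then $T(w)$ is the cost of a single cell. If it is at least 2, we claim that

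$$T(w)=\min\bigl\{\,T(y)+T(w-y)\;:\;\lfloor w/2\rfloor\le y\le\lceil w/2\rceil,\ \ y\ne0,\ y\ne w\,\bigr\}, \tag{2}$$

where $y$ is integral and rounding is componentwise.

Solutions for $y$ and $w-y$ add up to a solution for $w$, which gives "$\le$". Conversely, take an optimal solution for $w$. Pair off the units within each row, leaving at most one unpaired, and do the same within each column. The two pairings together form paths and even cycles. So the units can be colored red and blue, using both colors, with paired units colored differently. The red units make up half of each row and column, up to rounding. Their row and column sums are an admissible $y$, which gives "$\ge$".

The totals decrease strictly, so the recursion terminates. Starting from $w$, each vector met at depth $t$ lies between $\lfloor w/2^t\rfloor$ and $\lceil w/2^t\rceil$, which allows at most $2^N$ vectors. From depth $\lceil\log_2K\rceil$ on, only 0–1 vectors occur. A table of $O(2^N\log K)$ entries therefore suffices. Each entry, together with an optimal matrix, is computed from (2) in $O(N2^N)$ operations. ∎

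Apply this to each $P_\pi$, with $N=3n-1$. By Lemma 1 we obtain a shortest tour in $O(64^n\,n!\log K)$ operations, having quoted nothing but Euler's theorem.

### 3.4 Comparing the Bounds

Both running times in [CP] contain the term $n^2DP(n)$ and a term at least $n^3\log K$. Here $DP(n)$ is the sum of $\prod(\delta_i+1)$ over the degree sequences of minimal Eulerian digraphs on $n$ vertices. The next estimate shows that Theorem 1 implies both of their bounds.

**Proposition 2:** $DP(n)\ge n!$ for $n\ge3$.

**Proof:** Let $m=\lceil n/2\rceil\ge2$, so that $m-1\le n-m\le m$. By Lemma 3, the sum includes every sequence with $m$ ones and all other entries in $\{2,\dots,m\}$. Since $3+\dots+(m+1)=(m^2+3m-4)/2\ge m^2/2$,

$$DP(n)\ \ge\ \binom nm 2^m\Bigl(\frac{m^2}{2}\Bigr)^{n-m}\ \ge\ \binom nm m^{m-1}m^{n-m}\ \ge\ \binom nm m!\,(n-m)!\ =\ n!. \qquad ∎$$

## 4. Discussion

When every $k_i$ is 1, our algorithm amounts to trying all $(n-1)!$ tours. Theorem 1 says that this naive method extends to any number of visits, at the price of one transportation problem at the outset and fewer than $n$ augmentations per order. For seven cities there are 720 orders. The algorithm of [CP] treats 1,898 degree sequences in that case, each with its own dynamic program and transportation problem.

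We do not obtain the best known dependence on $n$. With further work on spanning trees, the running time becomes $5^n$ [BKMV] and even $4^n$ [KLNSW], up to polynomial factors. A tree is present in our solution too, formed by the units in the starred columns, but the transportation algorithm chooses it along with the rest of the tour.
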